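# IRRELEVANT ALTERNATIVES AND THE ERROR EXPONENT OF MODIFIED COMPLETE EXPECTED IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified complete expected improvement (mCEI) procedure learns the rate-optimal static allocation in ranking and selection, and so spends little on poor alternatives. We ask whether those alternatives are also irrelevant to its probability of incorrect selection. For $M\ge3$ independent normal alternatives with means $\mu_1>\dots>\mu_M$ and a common known variance $\lambda^2$, we prove that the lower error exponent of mCEI is within universal constant factors of $\min_k 2^{-k/2}(\mu_k-\mu_{k+1})^2/\lambda^2$. Gaps at the bottom of the ranking therefore matter exponentially more than gaps at the top. The exponent is below 60% of the static optimum on every such instance. For equally spaced means, it is smaller than that of equal allocation by a factor exponential in $M$. The order result extends to unequal known variances, with constants depending on their largest ratio, and we find the exact constant in the limit where a single gap closes.

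## 1 INTRODUCTION

In ranking and selection (R&S), a simulation budget is divided among finitely many alternatives in order to identify the best one. Under a static allocation, the probability of incorrect selection (PICS) decays exponentially, and Glynn and Juneja (2004) found the allocation with the largest exponent. That allocation depends on the unknown means, so it has to be learned.

Chen and Ryzhov (2017, 2019b) showed that it can be learned without tuning. Their mCEI procedure combines the complete expected improvement (CEI) criterion of Salemi, Nelson, and Staum (2014) with a balance test, which decides when to sample the current leader. In the numerical example of the 2017 paper, the three worst of five alternatives receive about a tenth of the budget. The authors suggest that such alternatives may be "irrelevant," and ask what makes a problem difficult.

We take up this question for the PICS of mCEI itself, with independent normal output, known variances and distinct means. Let $\Delta_k$ be the gap between the $k$th and $(k+1)$th best means. We show that the error exponent has order $\min_k2^{-k/2}\Delta_k^2$, with constants that depend on the variances but not on the means or the number of alternatives. When the means are equally spaced, the minimum is attained by the two *worst* alternatives.

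The cause is the balance test. A new leader is sampled until its squared count equals the sum of all the other squared counts, so each late arrival at the top doubles the total. Suppose that the $k-1$ best alternatives have unlucky first observations, and that alternatives $k$ and $k+1$ look close for a while. The better alternatives can then be rediscovered one at a time, worst first. Each is a legitimate leader, so the time spent on it requires no further bad luck. One unlikely episode is thus stretched by a factor of order $2^{k/2}$. We prove that no other route to an error is more than a constant factor cheaper.

It is known that convergence of the allocation does not determine the PICS (Chen and Ryzhov 2019a). Wu and Zhou (2018) proved subexponential decay for optimal computing budget allocation with estimated variances, and we borrow their idea of freezing an alternative through its initial sample. The closest work is Li and Wan (2026). They show that consistent procedures which track the optimal allocation have exponent zero when variances are unknown or inferior means are tied. In our setting they show that *some* tracking procedure has a positive exponent, and they examine mCEI numerically. Goldberger (2026), extending Degenne (2023), shows that every procedure falls short of the static optimum by a factor of at least $1+\frac18\log M$ on *some* instance. Wang, Tzeng, and Proutiere (2023) give exponent guarantees for elimination methods. Bandyopadhyay, Juneja, and Agrawal (2024) prove that the balance test, with forced exploration, is asymptotically optimal in the fixed-confidence setting.

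Our contribution has two parts. First, we give matching upper and lower bounds on the exponent of mCEI at every instance with distinct means, together with a sharp constant when one gap is small. To our knowledge, neither the order of this exponent nor its exponential dependence on rank was known. Second, we show that the loss comes from the balance test and not from the CEI criterion. The almost sure convergence theorems of Chen and Ryzhov are unaffected.

## 2 PRELIMINARIES

There are $M\ge3$ alternatives, labeled so that $\mu_1>\dots>\mu_M$, and $\Delta_k=\mu_k-\mu_{k+1}$. Replications of alternative $x$ are $\mathcal N(\mu_x,\lambda_x^2)$ with known $\lambda_x>0$, and all replications are independent. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme standard deviations, and let $\rho=\lambda_{\max}/\lambda_{\min}$.

Each alternative is first sampled once. After $t\ge M$ replications, $x$ has count $N_x^t$ and sample mean $\theta_x^t$. The *leader* $x_*^t=\arg\max_x\theta_x^t$ is the alternative selected if sampling stops. The (lower) error exponent of a procedure $\pi$ is

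$$\Gamma^\pi=\liminf_{n\to\infty}-\frac1n\log P(x_*^n\ne1).\tag{1}$$

This is the largest $\Gamma$ for which the PICS is at most $e^{-\Gamma n+o(n)}$. For a static allocation with proportions $\alpha$, Glynn and Juneja (2004) show that the exponent is

$$\Gamma^\alpha=\min_{x\ne1}\frac{(\mu_1-\mu_x)^2}{2(\lambda_1^2/\alpha_1+\lambda_x^2/\alpha_x)}.\tag{2}$$

We write $\Gamma^*=\max_\alpha\Gamma^\alpha$.

We drop the time index when it is clear, and write $b$ for the current leader. Define $r_x=N_x/\lambda_x$ and $R=(\sum_xr_x^2)^{1/2}$. For $x\ne b$, define

$$s_x=\sqrt{\frac{\lambda_x^2}{N_x}+\frac{\lambda_b^2}{N_b}},\qquad Z_x=\frac{\theta_b-\theta_x}{s_x}.$$

The CEI of $x$ is $v_x=s_xf(-Z_x)$, where $f(z)=z\Phi(z)+\phi(z)$ and $\Phi,\phi$ are the standard normal cdf and density.

## 3 ALGORITHM AND MAIN RESULTS

Section 3.1 describes the procedures, and Section 3.2 states the results. Sections 3.3–3.6 contain the proofs.

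### 3.1 Balanced Procedures

At each time $t\ge M$, mCEI applies the balance test

$$r_b^2<\sum_{x\ne b}r_x^2.\tag{3}$$

If (3) holds, it samples $b$; we call this a *leader step*. Otherwise it samples a maximizer of $v_x$ over $x\neq b$; we call this a *challenger step*.

We say that a procedure is *balanced* if it takes a leader step exactly when (3) holds, and otherwise samples some $x\ne b$ with

$$Z_x^2\le\min_{y\ne b}Z_y^2+\log(\rho^2t).\tag{4}$$

For normal output with known variances, the BOLD procedure of Chen and Ryzhov (2023) uses (3) and minimizes $Z_x^2$, so it is balanced. So is mCEI, by the following lemma.

**Lemma 1** Any maximizer of CEI satisfies (4).

*Proof.* Since $f(-z)=\phi(z)\int_0^\infty ue^{-uz-u^2/2}\,du$, the ratio $f(-z)/\phi(z)$ is decreasing. If $v_x\ge v_y$ and $Z_x>Z_y$, it follows that $e^{(Z_x^2-Z_y^2)/2}\le s_x/s_y$. Finally, $s_x^2\le2\lambda_{\max}^2$ and $s_y^2\ge2\lambda_{\min}^2/t$. □

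We will repeatedly use two consequences of (3). At a challenger step, $r_b\ge r_x$ for all $x$, and

$$R\le\sqrt2\,r_b,\qquad s_x^2\le2\lambda_{\max}^2/N_x.\tag{5}$$

At a step of either kind, the sampled alternative $x$ satisfies, just before the step,

$$r_x^2\le\sum_{y\ne x}r_y^2.\tag{6}$$

### 3.2 Main Results

Let $g=\min_{1\le k<M}2^{-k/2}\Delta_k^2$.

**Theorem 1** (Order of the exponent.) There is a constant $c(\rho)>0$, depending only on $\rho$, such that every balanced procedure satisfies

$$c(\rho)\,\frac{g}{\lambda_{\min}^2}\le\Gamma^\pi\le\frac{g}{4\lambda_{\min}^2}.$$

The upper bound follows from a finer one. Fix $k<M$ and $j\notin\{k,k+1\}$. List $\{1,\dots,k-1\}\setminus\{j\}$ from worst to best as $a_1,\dots,a_h$, where $h$ may be zero. Define

$$D_{k,j}=\lambda_k+\lambda_{k+1}+\sum_{i=1}^h2^{i/2}\lambda_{a_i},\qquad
\Lambda_{k,j}=\frac{h+1}{h+2}\cdot\frac{\Delta_k^2}{2(\lambda_k+\lambda_{k+1})D_{k,j}}.$$

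**Theorem 2** (Explicit upper bound.) Every balanced procedure satisfies $\Gamma^\pi\le\Lambda_{k,j}$ for all such $k,j$. If $j=1$, this also holds with $\limsup$ in place of $\liminf$ in (1).

**Theorem 3** (Sharp constant.) Fix $M$, the variances, $k<M$ and $d>0$. There is a constant $C$ such that, whenever $\Delta_i\ge d$ for all $i\ne k$, every balanced procedure satisfies

$$(1-C\Delta_k)\min_j\Lambda_{k,j}\le\Gamma^\pi\le\min_j\Lambda_{k,j}.$$

With a common variance $\lambda^2$, we have $\Lambda_{k,j}=\kappa_h\Delta_k^2/(4\lambda^2)$, where

$$\kappa_h=\frac{h+1}{(h+2)\left(2+\sum_{i=1}^h2^{i/2}\right)}\le\frac{h+1}{(h+2)^2}.$$

Let $\Delta_{\min}=\min_k\Delta_k$.

**Corollary 1** Suppose that the variances all equal $\lambda^2$ and that $\pi$ is balanced.

(a) On every instance, $\Gamma^\pi\le\frac{19}{32}\Gamma^*$.

(b) If all gaps equal $\Delta$, then $\Gamma^\pi$ is within universal constant factors of $2^{-M/2}\Delta^2/\lambda^2$. For every $M\ge3$, it is strictly below the exponent $\Delta^2/(4M\lambda^2)$ of equal allocation.

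*Proof.* Since $\kappa_h\le1/4$, Theorem 2 gives $\Gamma^\pi\le\Delta_{\min}^2/(16\lambda^2)$. In (2), take $\alpha$ proportional to the weights $w_1=1$ and $w_x=1/(2(x-1)^2-1)$ for $x\ge2$. Their sum is at most $2+\frac12\sum_{i\ge2}(i^2-1)^{-1}=19/8$. As $\mu_1-\mu_x\ge(x-1)\Delta_{\min}$, we obtain $\Gamma^*\ge2\Delta_{\min}^2/(19\lambda^2)$, which proves (a). For (b), apply Theorem 1, and then Theorem 2 with $k=M-1$ and $j=1$, noting that $\kappa_{M-3}<1/M$. □

To isolate the role of (3), consider *paired CEI*, which in each round samples both the leader and a maximizer of CEI. This is the sampling pattern of Salemi et al. (2019). It is also a deterministic counterpart of the top-two method of Qin, Klabjan, and Russo (2017) with $\beta=1/2$.

**Proposition 1** Paired CEI satisfies $\Gamma^\pi\ge\Delta_{\min}^2/(740\lambda_{\max}^2)$.

For equally spaced means and a common variance, paired CEI is therefore within a constant factor of $\Gamma^*$, uniformly in $M$.

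### 3.3 Proof of Theorem 2 and the Upper Bound in Theorem 1

Write $\Delta=\Delta_k$, $\ell=\lambda_k+\lambda_{k+1}$, $\gamma=1/(h+2)$, $a_0=k$ and $a_{h+1}=j$. We call $a_1,\dots,a_{h+1}$ the *sleepers*. The other alternatives, $\{k,\dots,M\}\setminus\{j\}$, are *active*. Fix $\varepsilon>0$ with $2\varepsilon<\min\{1,\gamma\Delta_{\min}\}$, and let

$$\zeta_i=(\gamma\Delta+(2+i)\varepsilon)^2/\ell,\qquad i=1,\dots,h+1.$$

In this proof, $n$ is a large scale parameter and $q=\lceil\sqrt n\rceil$. Constants may depend on the instance and on $\varepsilon$.

**Step 1: a change of measure.** Under a new measure $Q$, the $m$th replication of $x$ equals $u+\lambda_x\xi_{x,m}$. The $\xi_{x,m}$ are independent standard normals, and $u$ is determined by the past as follows.

- While $N_k+N_{k+1}<\ell n$, alternative $k$ has $u=\mu_k-(1-\gamma)\Delta\lambda_k/\ell$, and alternative $k+1$ has $u=\mu_{k+1}+(1-\gamma)\Delta\lambda_{k+1}/\ell$. These two values differ by $\gamma\Delta$.
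- The first replication of sleeper $a_i$ has $u=-\lambda_{a_i}\sqrt{\zeta_in}$. Its next $q$ replications have a common value $u=O(1)$. This value is chosen so that the first $q+1$ values of $u$ average to $\mu_{a_i}$ if $i\le h$, and to $\mu_1+1$ if $i=h+1$.
- In all other cases, $u=\mu_x$.

On every path, the sum of $(u-\mu_x)^2/(2\lambda_x^2)$ over all replications is at most $K_\varepsilon n+O(\sqrt n)$, where

$$K_\varepsilon=\frac{(1-\gamma)^2\Delta^2}{2\ell}+\frac12\sum_{i=1}^{h+1}\zeta_i\ \longrightarrow\ \frac{h+1}{h+2}\cdot\frac{\Delta^2}{2\ell}\quad\text{as }\varepsilon\to0.\tag{7}$$

Let $\mathcal T$ be the event that $\lambda_x|\xi_{x,1}+\dots+\xi_{x,m}|\le\varepsilon m$ for all $x$ and $m$. By the strong law and independence, $Q(\mathcal T)>0$, and this probability does not depend on $n$. In Steps 2 and 3 we work on $\mathcal T$, where each sample mean is within $\varepsilon$ of the average of its values of $u$.

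**Step 2: three estimates.** A sleeper is *asleep* if its count is $1$, *waking* if its count is in $[2,q]$, and *awake* otherwise.

(i) Consider the active alternatives and the awake members of $\{a_1,\dots,a_h\}$. Their sample means are bounded, are in the true order, and are separated by a positive constant.

(ii) Suppose the leader is one of the alternatives in (i). If $a_i$ is asleep, then $Z_{a_i}^2$ is bounded above and below by positive multiples of $n$. If also $N_b$ is at least a fixed positive multiple of $n$, then $Z_{a_i}^2=\zeta_in+O(\sqrt n)$.

(iii) With such a leader, a waking $a_i$ with count $m$ has $\theta_b-\theta_{a_i}\le\lambda_{a_i}\sqrt{\zeta_in}/m+O(1)$. Hence $Z_{a_i}^2\le\zeta_in/2+o(n)$.

**Step 3: the sleepers wake in order.** Stage $1$ begins at time $M$. Stage $i$ ends, and stage $i+1$ begins, when $a_i$ becomes awake. Let $T_i$ be the time of the step that gives $a_i$ its second replication. We show by induction that the later sleepers stay asleep throughout stage $i$, that this stage ends at a time $O(n)$, and that

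$$R^{T_i}\ge2^{i/2}n-O(1).\tag{8}$$

We follow the process only up to time $n^2$, so the logarithm in (4) is $O(\log n)$.

Until one of $a_i,\dots,a_{h+1}$ is sampled, the leader is $a_{i-1}$. In stage $1$ we have $Z_{k+1}^2=O(t)$, so (ii) and (4) prevent any sleeper from being sampled before a time of order $n$. In later stages such a time has already passed. At a challenger step we have $t\le r_b\sum_x\lambda_x$, so the sharp form of (ii) applies. Because $\zeta_i<\zeta_{i+1}<\cdots$, the first of these sleepers to be sampled is $a_i$.

We next check (8). If $N_k+N_{k+1}\le\ell n$, then $\theta_k-\theta_{k+1}\le\gamma\Delta+2\varepsilon$. With $k$ as leader, Cauchy–Schwarz then gives $s_{k+1}^2\ge\ell/n$, so $Z_{k+1}^2\le(\gamma\Delta+2\varepsilon)^2n/\ell$. By (4) and the definition of $\zeta_1$, this cannot be the case at $T_1$. Thus

$$N_k^{T_1}+N_{k+1}^{T_1}>\ell n.\tag{9}$$

Since $T_1$ is a challenger step, $r_k\ge r_{k+1}$, and so $r_k>n$. Applying (6) at the last replication of $k$ gives $\sum_{y\ne k}r_y^2\ge(n-O(1))^2$. This proves (8) for $i=1$.

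For $i>1$, test (3) fails at $T_i$ with leader $a_{i-1}$, which had only one replication at $T_{i-1}$. Therefore both $r_{a_{i-1}}$ and $(\sum_{y\ne a_{i-1}}r_y^2)^{1/2}$ are at least $R^{T_{i-1}}-O(1)$ at time $T_i$. This proves (8), and also gives

$$N_{a_{i-1}}^{T_i}\ge2^{(i-1)/2}\lambda_{a_{i-1}}n-O(1).\tag{10}$$

Now suppose that $a_i$ is waking. If it leads, then $r_{a_i}=O(\sqrt n)$ and (8) forces a leader step. If it does not lead, then (ii), (iii) and (4) rule out sampling any later sleeper.

Finally, at every challenger step of stage $i$ the leader is $a_{i-1}$, and the sampled alternative has $Z_x^2\le Z_{a_i}^2+O(\log n)=O(n)$. By (i) and (5), its count is $O(n)$. Only $a_{i-1}$ and $a_i$ receive leader steps. The count of $a_i$ is at most $q+1$, and (6) controls the count of $a_{i-1}$. So the stage ends at a time $O(n)$, which completes the induction.

**Step 4: the error.** By (9) and (10), $T_{h+1}\ge D_{k,j}n-O(1)$. If $j=1$, the selection is incorrect at all times up to $T_{h+1}$. If $j\ne1$, it is incorrect at the end of stage $h+1$, when $\theta_j\ge\mu_1+1-\varepsilon$ makes $j$ the leader. In both cases, an error occurs on $\mathcal T$ at some time in $I_n=[D_{k,j}n-O(1),\,Cn]$, for a constant $C$.

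Over the first $Cn$ replications,

$$\log\frac{dP}{dQ}=-\sum\frac{(u-\mu_x)^2}{2\lambda_x^2}-\sum\frac{(u-\mu_x)\xi_{x,m}}{\lambda_x}.$$

The last sum is a $Q$-martingale with variance $O(n)$, so it exceeds $n^{3/4}$ with probability $o(1)$. Hence the $P$-probability of an error at some time in $I_n$ is at least $e^{-K_\varepsilon n-o(n)}$. By a union bound, the same estimate holds at a single deterministic time in $I_n$. Therefore $\Gamma^\pi\le K_\varepsilon/D_{k,j}$, and (7) gives the result.

If $j=1$, the estimate holds at every time up to $D_{k,j}n-O(1)$. This gives the statement for $\limsup$. □

For the upper bound in Theorem 1, take $j=1$ if $k\ge2$, so that $h=k-2$. Then $D_{k,1}\ge\lambda_{\min}(2+\sum_{i\le h}2^{i/2})\ge2^{k/2}\lambda_{\min}$, and $\Lambda_{k,1}\le2^{-k/2}\Delta_k^2/(4\lambda_{\min}^2)$. For $k=1$, use $\Lambda_{1,3}\le\Delta_1^2/(16\lambda_{\min}^2)$.

### 3.4 Two Lemmas and the Proof of Proposition 1

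From now on, $n$ is the budget and $\omega=\log(\rho^2n)$. Imagine that all replications are generated in advance. Let $e_{x,m}$ be the mean of the first $m$ replications of $x$ minus $\mu_x$, and set $e_{x,\infty}=0$. Define

$$A_x=\max\left\{\frac{\sqrt m\,|e_{x,m}-e_{x,m'}|}{\lambda_x}:\ 1\le m\le n,\ m'\in\{m,\dots,n\}\cup\{\infty\}\right\},\qquad A^2=\sum_xA_x^2.$$

**Lemma 2** For $v>0$, $P(A^2\ge vn)\le e^{-vn/2+o(n)}$.

*Proof.* For a fixed choice of $(m,m')$ for each $x$, the $M$ quantities in braces are absolute values of independent centered normals with variance at most $1$. The sum of their squares is stochastically dominated by $\chi^2_M$. There are polynomially many such choices. □

By Cauchy–Schwarz, at every time $t\le n$ and for all $x\ne y$,

$$|(\theta_x-\theta_y)-(\mu_x-\mu_y)|\le(A_x^2+A_y^2)^{1/2}\left(\frac{\lambda_x^2}{N_x}+\frac{\lambda_y^2}{N_y}\right)^{1/2}.\tag{11}$$

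On the event $\{x_*^n\ne1\}$, define $b'=b-1$ for $b\ge2$, and $1'=x_*^n$. Then $\sum_{b=1}^MA_{b'}^2\le2A^2$.

**Lemma 3** Suppose that $x_*^n\ne1$, and that $x$ satisfies (4) at a time $t\le n$ with leader $b$. Then, at that time,

$$Z_x^2\le4(A_b^2+A_{b'}^2)+\omega,\qquad(\mu_b-\mu_x)^2\le2\left(5A_b^2+4A_{b'}^2+A_x^2+\omega\right)s_x^2.\tag{12}$$

*Proof.* If $b\ge2$, then $\mu_b<\mu_{b'}$, and (11) gives $Z_{b'}^2\le A_b^2+A_{b'}^2$.

If $b=1$, apply (11) at time $n$, when $\theta_{b'}\ge\theta_1$. Counts are nondecreasing, so $\mu_1-\mu_{b'}\le(A_1^2+A_{b'}^2)^{1/2}s_{b'}^t$. A second application of (11), at time $t$, gives $Z_{b'}^2\le4(A_1^2+A_{b'}^2)$.

The first claim now follows from (4). The second follows from the first, because (11) gives $|\mu_b-\mu_x|\le(Z_x+(A_b^2+A_x^2)^{1/2})s_x$. □

*Proof of Proposition 1.* Suppose that $x_*^n\ne1$. Let $n_{bx}$ be the number of rounds begun with leader $b$ and challenger $x$. At the start of the last such round, both counts are at least $n_{bx}$, so $s_x^2\le2\lambda_{\max}^2/n_{bx}$. By Lemmas 1 and 3,

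$$n_{bx}\le\frac{4\lambda_{\max}^2(5A_b^2+4A_{b'}^2+A_x^2+\omega)}{(b-x)^2\Delta_{\min}^2}.$$

Since $\sum_{i\ne0}i^{-2}\le3.3$, we obtain

$$n\le M+2\sum_{b\ne x}n_{bx}\le370\lambda_{\max}^2A^2/\Delta_{\min}^2+O(\log n).$$

Lemma 2 completes the proof. □

### 3.5 Proof of the Lower Bound in Theorem 1

Rescale so that $\lambda_{\max}=1$; then $N_x\le r_x\le\rho N_x$. In this proof, $C$ denotes constants that depend only on $\rho$. Terms written $O(\log n)$ are deterministic and may depend on the instance.

**Step 1: a cost at every scale.** For $1\le k<M$, let $d_k=\frac14\sqrt g\,2^{k/4}$, so that $\Delta_k\ge4d_k$. Let $L_{x,k}$ be the largest $m\le n$ with $|e_{x,m}|>d_k$, or zero if there is none. It is nonincreasing in $k$. Put $U=\sum_{x,k}d_k^2L_{x,k}$. We claim that

$$P(U\ge vn)\le e^{-vn/24+o(n)}.\tag{13}$$

Fix possible values $l_{x,k}$ of the $L_{x,k}$ and possible signs $\sigma_{x,k}$ of the corresponding errors. Let $u=\sum d_k^2l_{x,k}$. On the event that these values and signs occur, the centered normal variable $\sum_{x,k}\sigma_{x,k}d_kl_{x,k}\,e_{x,l_{x,k}}$ is at least $u$. (Terms with $l_{x,k}=0$ are omitted.) Its variance is at most

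$$\sum_x\sum_{i,k}d_id_k\min(l_{x,i},l_{x,k})\le\sum_{x,k}d_kl_{x,k}\Big(d_k+2\sum_{i<k}d_i\Big)\le12u.$$

So the event has probability at most $e^{-u/24}$. There are polynomially many choices, which proves (13).

Let $V=U+A^2$. By (13) and Lemma 2, it is enough to prove that

$$x_*^n\ne1\quad\Longrightarrow\quad n\le CV/g+O(\log n).\tag{14}$$

Assume from now on that $x_*^n\ne1$.

**Step 2: stages.** Call $x$ *$k$-accurate* when $N_x>L_{x,k}$. It then satisfies $|\theta_x-\mu_x|\le d_k$ until time $n$. For $1\le k<M$, let $t_k$ be the first time in $[M,n]$ at which some $x\le k$ is $k$-accurate, with $t_k=n$ if there is no such time. Set $t_M=M$ and $t_0=n$. Then $t_M\le\dots\le t_0$.

Stage $k$ consists of the steps taken at times in $[t_k,t_{k-1})$. Let $w_1=\sum_xL_{x,1}$, and $w_k=\sum_xL_{x,k-1}$ for $k\ge2$. We bound the counts at the end of stage $k$.

Any $x<k$ has $N_x\le L_{x,k-1}$ during the stage, and $N_x\le L_{x,k-1}+1$ at its end.

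During the stage, the leader's sample mean is at least $\mu_k-d_k$. So an alternative $x>k$ can lead only if $N_x\le L_{x,k}$. For each $x>k$ that is sampled in the stage, consider its last such step. There are three cases.

(a) It is a leader step. Then $N_x\le L_{x,k}$.

(b) It is a challenger step with leader $b\ne k$. Then $N_b\le w_k$, and (5) gives $R\le Cw_k$. Applying this at the latest of these steps shows that the counts of all alternatives in case (b) together have Euclidean norm at most $Cw_k$.

(c) It is a challenger step with leader $k$. Since $(\mu_k-\mu_x)^2\ge\Delta_{x-1}^2\ge g2^{(x-1)/2}$, (5) and (12) give
$$N_x\le C\,2^{-x/2}(A_k^2+A_{k'}^2+A_x^2+\omega)/g.$$

Define

$$F_k=w_k+\frac1g\Big(2^{-k/2}(A_k^2+A_{k'}^2)+\sum_{x>k}2^{-x/2}A_x^2\Big).$$

By the triangle inequality, the Euclidean norm of $(r_x)_{x\ne k}$ at time $t_{k-1}$ is at most $R^{t_k}+CF_k+O(\log n)$. The same bound holds for $r_k$: this follows from (6) if $k$ was sampled in the stage, and is trivial otherwise. Hence

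$$R^{t_{k-1}}\le\sqrt2\left(R^{t_k}+CF_k+O(\log n)\right).$$

Summing geometric series gives $\sum_k2^{k/2}F_k\le CV/g$. Since $R^{t_M}=O(1)$, iterating the recursion yields

$$R^{t_k}\le C\,2^{-k/2}V/g+O(\log n),\qquad0\le k\le M.\tag{15}$$

**Step 3: the total count.** By (15), $N_x^{t_{x-1}}\le C2^{-x/2}V/g+O(\log n)$ for each $x$. Suppose that $x\ge2$ is sampled at a time in $[t_{x-1},n)$.

If $x$ is not $(x-1)$-accurate, then $N_x\le U/d_{x-1}^2$. If it is, then $\theta_b-\theta_x\ge2d_{x-1}$, so the step is a challenger step. In that case, (5) and (12) give $N_x\le C(A^2+\omega)/d_{x-1}^2$.

Therefore $N_x^n\le C2^{-x/2}V/g+O(\log n)$ for every $x$. Summing over $x$ proves (14). □

### 3.6 Proof of Theorem 3

The upper bound is Theorem 2. Write $\delta=\Delta_k$, $\ell=\lambda_k+\lambda_{k+1}$ and $\Lambda=\min_j\Lambda_{k,j}$, so that $\Lambda$ is a constant multiple of $\delta^2$. Constants now depend only on $M$, $d$ and the variances. We may assume that $\delta$ is small and that $n$ is large given $\delta$.

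By Lemma 2, it suffices to assume that $x_*^n\ne1$ and $A^2\le2\Lambda n$, and to deduce that $A^2\ge2\Lambda n(1-O(\delta))$.

**Step 1: the counts.** We refer to $\{k,k+1\}$ as *the pair*. Let $L=C_1\delta^2n$, and call $x$ *large* when $N_x>L$. Choose the constant $C_1$ so that the following two statements hold.

- Any alternative with $N_x>L/\rho$ has $|\theta_x-\mu_x|\le d/4$. This uses $A^2\le2\Lambda n$.
- A large alternative is sampled at a challenger step only if it and the leader form the pair. This uses (5) and (12).

When a large $x$ is sampled, the leader is thus $x$ or its partner in the pair, and has count above $L/\rho$. It follows that no $y<x$ is large at that time, except possibly $y=k$ when $x=k+1$.

Let $J(x)=\{y:y>x\}$, with $k$ added when $x=k+1$. Applying (6) at the most recent replication of $x$, we find that at all times up to $n$,

$$r_x\le\Big(\sum_{y\in J(x)}r_y^2\Big)^{1/2}+O(L).\tag{16}$$

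Downward induction from $x=M$ gives $r_x=O(L)$ for $x>k+1$, and then $|r_k-r_{k+1}|=O(L)$.

Let $p=r_{k+1}^n$, and let $\mathcal C$ be the set of $x<k$ that are large at time $n$. By (16), the $i$th worst member of $\mathcal C$ has $r_x^n\le2^{i/2}p+O(L)$. So $p$ is of order $n$. Moreover,

$$n\le pD_{k,j}+O(L)\qquad\text{for every }j\notin\mathcal C\cup\{k,k+1\},\tag{17}$$

because enlarging $\mathcal C$ to $\{1,\dots,k-1\}\setminus\{j\}$ only increases the sum of the terms $2^{i/2}\lambda_x$.

**Step 2: the cost.** Let $\tau$ be the last time at which $k+1$ is sampled. At that time,

$$\lambda_k^2/N_k+\lambda_{k+1}^2/N_{k+1}=(\ell/p)(1+O(\delta^2)).$$

Put $B=\delta\sqrt{p/\ell}$, which has order $\delta\sqrt n$. If $k+1$ leads at time $\tau$, set $z=0$. Otherwise the leader is $k$, and we set $z=\min_{x\ne k}Z_x^\tau$. In both cases, (11) and (4) give

$$(A_k^2+A_{k+1}^2)^{1/2}\ge B-z-O(\delta^2\sqrt n).\tag{18}$$

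We also have

$$A_x\ge z\qquad\text{for all }x<k.\tag{19}$$

Indeed, if $z>0$, then at time $\tau$ we have $\mu_x\ge\theta_k$ and $\theta_k-\theta_x\ge z\lambda_x/\sqrt{N_x}$.

We now find a $j$ for which (17) applies and for which, with the corresponding $h$,

$$A^2\ge\frac{h+1}{h+2}B^2(1-O(\delta)).\tag{20}$$

We use the inequality $(B-z)_+^2+(h+1)z^2\ge\frac{h+1}{h+2}B^2$, valid for $B,z\ge0$.

*Case 1: some $j<k$ is not in $\mathcal C$.* Then $h+1=k-1$, so (18) and (19) give (20).

*Case 2: $k=1$ and $x_*^n=2$.* Applying (11) at time $n$ gives $A^2\ge B^2(1-O(\delta^2))$. Take $j=3$.

*Case 3: neither case applies.* Then $1,\dots,k+1$ are all large at time $n$. Let $j=x_*^n$. Since $\mu_j\le\mu_1-d$, this alternative is not large. Hence $j>k+1$ and $h=k-1$.

Suppose that $z>0$, and let $m=N_j^\tau\le L$. At times $\tau$ and $n$, the count $N_k$ has order $n$, so $\theta_k=\mu_k+O(\delta)$. Therefore

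$$\theta_j^n-\theta_j^\tau\ge\theta_k^n-\theta_j^\tau\ge\frac{z\lambda_j}{\sqrt m}-O(\delta).$$

By the definition of $A_j$, this gives $A_j\ge z-O(\delta^2\sqrt n)$, a bound that is trivial if $z=0$. Together with (18) and (19), it yields (20).

Finally, (17) gives $B^2\ge\delta^2n(1-O(\delta^2))/(\ell D_{k,j})$. So (20) implies $A^2\ge2\Lambda_{k,j}n(1-O(\delta))$, as required. □

## 4 NUMERICAL EXAMPLE

The figures in this section are evaluations of the formulas above, not simulation estimates.

The example of Chen and Ryzhov (2017) has $\mu=(0.5,0.4,0.3,0.2,0.1)$ and $\lambda=(1,0.6,0.6,1,1)$. From (2), $\Gamma^*\approx1.75\times10^{-3}$, and equal allocation has exponent $7.35\times10^{-4}$. Theorem 2 with $k=4$ and $j=3$ bounds the exponent of mCEI by $3.87\times10^{-4}$. This bound comes from the gap between the two worst alternatives, which together receive less than 7% of the optimal allocation.

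Table 1 shows how the loss grows with $M$.

*Table 1: Upper bound $M\kappa_{M-3}$ on the ratio of the exponent of mCEI to that of equal allocation, for equally spaced means and a common variance.*

| $M$ | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Bound | 0.75 | 0.69 | 0.24 | 0.015 | $1.2\times10^{-6}$ |

These comparisons concern the limit $n\to\infty$ with $M$ fixed. Our bounds suppress factors $e^{o(n)}$, which may be substantial at practical budgets. They do not conflict with the good performance reported for mCEI over 5000 replications.

## 5 CONCLUSION

Alternatives that receive little of the limiting allocation can determine the error exponent of mCEI. For normal output with distinct means and known variances of bounded ratio, the exponent has order $\min_k2^{-k/2}\Delta_k^2/\lambda_{\min}^2$. The same holds for every balanced procedure, including BOLD. The exponential discount comes from making each new leader catch up with all earlier sampling, and it disappears when the leader and the CEI challenger are sampled together.

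Two questions remain open. First, the constant $c(\rho)$ has not been optimized, and we know the exact constant only as one gap closes. It would be interesting to decide whether Theorem 2 is exact for equally spaced means and a common variance. Second, our construction uses a single extreme initial observation for each sleeper. We have not determined how much forced exploration is needed to remove the factor $2^{-k/2}$ while keeping test (3).
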